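# Nearly Gaussian Is Not Enough: Marginal Likelihoods from Posterior Draws and One Batch of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridge sampling and its relatives take posterior draws, use them to choose further points, and evaluate the unnormalized posterior there. When they fail, the usual advice is to look for a better proposal or warp. We show that this advice has a limit, even for posteriors that are almost Gaussian. For every $r\ge2$ there is a small $\alpha>0$ such that the following holds in all large dimensions $d$. Let an estimator see $\exp(d^\alpha)$ exact draws with their unnormalized density values, choose one batch of $\exp(d^\alpha)$ points, and learn the unnormalized density and all its derivatives at those points. With probability at least $0.4$, it misses the log marginal likelihood by $d^\alpha$ for some posterior whose log density has derivatives of orders $2,\dots,r$ everywhere within $d^{-\alpha}$ of those of the standard Gaussian. Sequential annealing is known to handle these posteriors at polynomial cost, without draws. Our bound allows unlimited computation. It does not cover estimators that use several batches, or that use gradients at the draws to choose the batch.

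**Keywords:** Bridge sampling; Gaussian random field; Log-concave posterior; Marginal likelihood; Minimax lower bound.

## 1 Introduction

Many estimators of the marginal likelihood $\mathcal Z$ are designed to be run after the posterior has been sampled. Bridge sampling (Bennett, 1976; Meng and Wong, 1996) is the leading example. Micaletto (2026) proved that it needs on the order of $1/H$ draws in the worst case, and no more, where $H$ is the overlap between the posterior and the proposal. That paper recommends improving the proposal when $H$ is small. It leaves open the choice of warps that maximize $H$, and lower bounds over all estimators that use both samples. Behind these problems lies a more basic one. Is the curse of dimension a defect of current proposals and estimators, or is it built into the plan of sampling first and computing $\mathcal Z$ afterwards?

The question is most interesting for nearly Gaussian posteriors. These are the targets on which bridge sampling is expected to work. They have no hidden modes, hard constraints or bad conditioning, and annealing computes $\mathcal Z$ for them at polynomial cost (Ge et al., 2020). Small overlap does not settle the question. An estimator may also evaluate the posterior along paths through the draws, compute derivatives of any order, and extrapolate.

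We show that none of this suffices if the new points are chosen in one batch. The starting point is a one-dimensional observation. The values of a log likelihood at posterior draws describe one tail of its prior distribution, but only up to a constant factor, and that factor determines $\mathcal Z$. If the log likelihood is a Gaussian random field, a slight nonlinear transformation changes the factor and preserves the shape of the tail. The nonlinearity can be seen in the derivatives of the field, however, unless the field is constant. Our main construction imitates a constant field by means of many nonconstant ones.

**Contributions.**

1. *A lower bound for all one-batch estimators.* On posteriors with condition number $1+o(1)$, a cost of $\exp(d^\alpha)$ does not suffice to estimate $\log\mathcal Z$ within $d^\alpha$ (Theorem 3).
2. *Consequences for intervals and proposals.* At that cost, a one-batch confidence interval that is valid over the class must sometimes be wide (Theorem 3(b)). Every rule that fits a proposal to the draws and their density values sometimes has stretched-exponentially small overlap (Corollary 4).
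3. *The evidence is not a local quantity.* We construct two smooth random potentials with different evidence whose laws near a posterior draw agree up to an exponentially small error (Proposition 7).

### 1.1 Related work and what is new

**Lower bounds with draws.** Chatterjee and Diaconis (2018) and Micaletto (2026) analyse particular estimators. Block and Shetty (2026) treat estimators that use proposal draws and their importance ratios. The closest earlier result is due to Eldan (2011), who showed that $\exp(d^c)$ uniform points do not determine the volume of a convex body. We follow his plan of comparing two random ensembles in which the draws decouple. His estimators make no evaluations, and his bodies are obtained by cutting pieces off a ball. Here there is no boundary, and the estimator can inspect the density around every draw.

**Lower bounds without draws.** Rademacher and Vempala (2008) prove an exponential bound for nonadaptive volume algorithms on elongated bodies. For well-conditioned densities, Ge et al. (2020) prove that $d^{1-o(1)}$ adaptive evaluations are needed. Dogariu (2026) proves that sampling such densities takes $\Omega(\log d)$ rounds, and polylogarithmically many rounds suffice (Anari et al., 2024). In our problem the samples are free.

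**Techniques.** Matching power sums is a form of the moment matching of Lepski et al. (1999) and Wu and Yang (2019). Hiding one part of a function behind another, and rotating at random, are standard in lower bounds for optimization (Nemirovski, 1994; Woodworth and Srebro, 2017). Replacing posterior draws by planted points is the device of Achlioptas and Coja-Oghlan (2008).

**What is new.** We know of no earlier superpolynomial lower bound for normalizing constants of well-conditioned log-concave densities that allows both exact draws and evaluations at points chosen from them. The new ingredient is Proposition 7.

## 2 Setting

### 2.1 Nearly Gaussian posteriors

Let $\varphi_k$ be the standard normal density on $\mathbb R^k$. We write the unnormalized posterior as $f=\varphi_de^{-W}$, with evidence $\mathcal Z=\int f$ and posterior $p=f/\mathcal Z$. Put $\|\nabla^jW(x)\|=\sup_{|u|=1}|\partial_u^jW(x)|$. Fix an integer $r\ge2$ and let
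$$\alpha=\frac1{10^4\,r(r+1)}.$$

**Definition 1 (Nearly Gaussian class).** The class $\mathcal F_{d,r}$ consists of all $f=\varphi_de^{-W}$ such that $W$ is infinitely differentiable, $W(x)=0$ for $|x|\le\sqrt d/4$, and
$$\sup_x\|\nabla^jW(x)\|\le d^{-\alpha},\qquad j=2,\dots,r.$$

Every member is strongly log-concave with condition number $1+O(d^{-\alpha})$. Its mode is $0$ and its Laplace approximation is exactly $\varphi_d$.

### 2.2 One-batch estimators

**Definition 2 (One-batch estimator).** A one-batch estimator of cost $N$ is a measurable, possibly randomized, procedure of the following form.

1. It receives independent draws $X_1,\dots,X_N$ from $p$ and the values $f(X_i)$.
2. It chooses points $y_1,\dots,y_N\in\mathbb R^d$, which may include the draws.
3. It receives the exact value and all derivatives of $f$ at every $y_i$.
4. It reports an estimate $\widehat{\mathcal Z}$, or an interval for $\log\mathcal Z$.

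The *transcript* consists of its random seed and everything it receives.

The definition covers bridge and importance sampling with any proposal fitted to the pairs $(X_i,f(X_i))$, including mixtures and normalizing flows. It covers warps fitted in the same way (Meng and Schilling, 2002; Wang et al., 2022). It also covers reciprocal importance sampling (Gelfand and Dey, 1994) and the single-block random-walk version of the estimator of Chib and Jeliazkov (2001).

### 2.3 Parameters and conventions

The construction is governed by $T=\lfloor d^{1/(4800r(r+1))}\rfloor$. For large $d$ we have $d^\alpha\le\sqrt T$, and we assume throughout that $N\le e^{\sqrt T}$. Set
$$\tau=T^5,\quad b=T^{30},\quad R=b^{-10r},\quad \ell=\frac Rb,\quad \rho=\frac{\ell}{8b},\quad a=R^{r+1/2},\quad \delta=\frac a{T^3},$$
$$n=\lceil 3T/\delta\rceil,\qquad \lambda=6/\rho,\qquad \Lambda=T^{300r(r+1)},\qquad B=\Lambda^4.$$
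Then $nb\le\Lambda$, $\lambda\le\Lambda$ and $\Lambda^{16}\le d$.

Constants $c,C>0$ depend only on $r$. All statements concern large $d$, and $o(1)$ terms are uniform over estimators. Distances between laws are in total variation.

Points $v_1,\dots,v_m\in\mathbb R^k$ are *well spread* if $\sqrt k/2\le|v_i|\le3\sqrt k/2$ and $|v_i-v_j|\ge\sqrt k$ for $i\ne j$. Independent standard normal points fail to be well spread with probability at most $Cm^2e^{-ck}$.

Finally, $\pi$ is a fixed smooth radial map with nondecreasing radial profile. It is the identity on $\{|z|\le2\}$, takes values in $\{|z|\le3\}$, and has derivatives of order at most $r$ bounded independently of the dimension.

## 3 The lower bound

**Theorem 3 (One batch does not suffice).** For every $r\ge2$ there is $d_0$ such that the following holds for $d\ge d_0$ and every one-batch estimator of cost $N\le\exp(d^\alpha)$.

(a) For some $f\in\mathcal F_{d,r}$,
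$$\mathbb P\big(|\log\widehat{\mathcal Z}-\log\mathcal Z|\ge d^\alpha\big)\ge0.4.$$

(b) If the estimator reports an interval with coverage at least $0.95$ for every $f\in\mathcal F_{d,r}$, then for some such $f$ the interval has length at least $d^\alpha$ with probability at least $0.85$.

For comparison, Theorem 1.1 of Ge et al. (2020) gives a sequential algorithm for densities with bounded condition number. It estimates $\mathcal Z$ within a factor $1\pm\varepsilon$, with probability $3/4$, from $\widetilde O(d^{4/3}/\varepsilon^2)$ evaluations of $\log f$ and its gradient. On $\mathcal F_{d,r}$, polynomially many sequential evaluations thus achieve what $\exp(d^\alpha)$ exact draws and one batch of the same size cannot.

For a proposal density $g$ and equal sample sizes, the overlap is $H=\frac12\int pg/(p+g)$.

**Corollary 4 (Limits of proposal fitting).** Let $d\ge d_0$ and let $N\le\exp(d^\alpha)$ be even. For every rule that constructs $g$ from $N/2$ posterior draws and their values of $f$, there is $f\in\mathcal F_{d,r}$ with $\mathbb P(H<40/N)\ge1/3$.

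The proof has two parts. Section 4 hides the evidence from an observer who sees only small neighbourhoods of the draws. Section 5 turns every one-batch estimator into such an observer.

## 4 Hiding the evidence from local observations

### 4.1 Three ingredients

We work in $\mathbb R^b$ and call $\{|w|<\rho\}$ the *window*. For a power series $F(w)=\sum_\nu F_\nu w^\nu$, put
$$\|F\|_s=\sum_\nu|F_\nu|s^{|\nu|},\qquad \|F\|=\|F\|_{2R}.$$
These norms are submultiplicative.

**Smooth fields.** Let $K_t(w)=e^{-t^2|w|^2/2}$. A *field of frequency $t$* is a centred Gaussian field with covariance $K_t(z-z')$. Around any point it has the form
$$h_t^\xi(w)=K_t(w)\sum_\nu\xi_\nu\frac{(tw)^\nu}{\sqrt{\nu!}},\tag{1}$$
with independent standard normal coefficients $\xi_\nu$. A field of frequency zero is a random constant.

**Noise.** Let $\theta_1:\mathbb R\to[0,1]$ be smooth, supported in $[-\frac12,\frac12]$, and equal to one on $[-\frac12+\frac1{8b},\frac12-\frac1{8b}]$, with $|\theta_1^{(j)}|\le Cb^j$ for $j\le r+1$. Put $\theta(z)=\prod_i\theta_1(z_i)$. With independent white noises $\beta_\nu$ on $\mathbb R^b$, define the stationary Gaussian field
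$$\Gamma(z)=a\,\ell^{-b/2}\sum_\nu\int\theta\Big(\frac{z-q}\ell\Big)\Big(\frac{z-q}R\Big)^\nu\beta_\nu(dq).\tag{2}$$
It has mean-square derivatives of all orders, and we take a smooth version. Its restrictions to windows whose centres are at least one apart are independent.

**Lemma 5 (The noise absorbs analytic functions).** There is a linear map $\mathcal L$ into $L^2(\mathbb R^b;\ell^2)$, with $|\mathcal LF|\le2\|F\|/a$, such that shifting the white noises by $\mathcal LF$ adds $F$ to $\Gamma$ on the window. In particular, for real $F$ the laws of $\Gamma$ and $\Gamma+F$ on the window are within $\|F\|/a$.

**A nonlinearity.** Define
$$v(u)=\frac1{1+e^{-u}}\int_0^1e^{-us-s^2/2}\,ds.$$
Let $u_s$ solve $\dot u_s=-v(u_s)$ with $u_0=u$, and put $\psi(u)=T(u-u_\delta)$.

**Lemma 6 (Changing the mass but not the shape).**

(a) The function $\psi$ is nonnegative on $\mathbb R$. It extends holomorphically to $\{|\operatorname{Im}u|<\frac12\}\cup\{\operatorname{Re}u>\frac32\}$, where $|\psi|\le2T\delta$.

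(b) If $\eta$ is standard normal and $A:\mathbb R\to[0,1]$ is measurable, then
$$\Big|\mathbb E\big[A\big(-T\eta+\psi(T+\eta)\big)e^{-\psi(T+\eta)}\big]-e^{-\delta}\,\mathbb EA(-T\eta)\Big|\le e^{-cT}.$$

Part (b) is the observation from the introduction. For a standard normal variable $u$, replacing the potential $-Tu$ by $-Tu+\psi(u)$ multiplies the evidence by almost exactly $e^{-\delta}$. It leaves the posterior law of the potential almost unchanged.

### 4.2 Two potentials with the same local law

Consider the multisets of frequencies
$$\mathcal S_+=\Big\{\tau\sin\frac{\pi(j+1/2)}T:0\le j<T\Big\},\qquad \mathcal S_-=\Big\{\tau\sin\frac{\pi j}T:1\le j<T\Big\},$$
where $\pi$ has its usual numerical meaning. All their elements lie in $[T^4,\tau]$. The function $\sin^{2k}(x/2)$ is a trigonometric polynomial of degree $k$. For $k<T$, its sum over $T$ equally spaced points of the circle does not depend on their offset. Hence
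$$\sum_{t\in\mathcal S_+}t^{2k}=\sum_{t\in\mathcal S_-\cup\{0\}}t^{2k},\qquad 0\le k<T.\tag{3}$$

Take a field $G_t$ of frequency $t$ for each element of $\mathcal S_+$ and of $\mathcal S_-$. Take fields $G_i'$ of frequencies $\tau_i=\tau\sqrt{1+i}$ for $0\le i\le r$, and two copies $\Gamma,\Gamma'$ of (2). All of these are independent. Define
$$Y=-T\sum_{t\in\mathcal S_+\cup\mathcal S_-}G_t+T^2\sum_{i=0}^rG_i'+\Gamma,\qquad \mathcal U^\pm=Y+\Gamma'+\sum_{t\in\mathcal S_\pm}\psi(G_t).$$
Let $z_\pm=\mathbb Ee^{-\mathcal U^\pm(0)}$. Let $\mu_\pm$ be the law of $\mathcal U^\pm$ on the window, reweighted by $e^{-\mathcal U^\pm(0)}/z_\pm$.

**Proposition 7 (Same local law, different evidence).** The laws $\mu_+$ and $\mu_-$ are within $e^{-cT}$, and
$$|\log z_--\log z_+-\delta|\le e^{-cT}.$$

The proof shows that the local law depends on the frequencies essentially through their power sums. By (3), $\mathcal U^+$ then looks like $\mathcal U^-$ with $\psi$ applied to one additional field of frequency zero. Lemma 6(b) applies to that field.

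The next result identifies $\mu_\pm$ as the view from a posterior draw. Fix a sign and drop it from the notation. Put
$$Z_{\mathcal U}=\int\varphi_b(x)\,e^{-\mathcal U(\pi(x/\sqrt b))}\,dx.$$

**Proposition 8 (The view from the draws).**

(a) $\mathbb P(|Z_{\mathcal U}/z-1|>e^{-T})\le e^{-T}$.

(b) Given $\mathcal U$, draw $V_1,\dots,V_N$ independently from the density $\varphi_b(x)e^{-\mathcal U(\pi(x/\sqrt b))}/Z_{\mathcal U}$. Let $\omega_i(w)=\mathcal U(\pi(V_i/\sqrt b)+w)$ on the window. Then the joint law of the pairs $(V_i,\omega_i)$ is within $Ce^{-T}$ of $(\varphi_b\otimes\mu)^{\otimes N}$.

## 5 Forcing the observations to be local

Fix a sign and let $\mathcal U_1,\dots,\mathcal U_n$ be independent copies of $\mathcal U^\pm$. Let $O$ be an independent uniformly random orthogonal $d\times d$ matrix, and let $P_1,\dots,P_n$ be its first $n$ blocks of $b$ rows. Put
$$U(x)=\sum_{k=1}^n\mathcal U_k\big(\pi(P_kx/\sqrt b)\big).$$

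Let $G$ be an independent field of frequency $\lambda$ on $\mathbb R^d$. Put $M(x)=G(\pi(x/\sqrt d))$, and write $\kappa(x,y)$ for the covariance of $M$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals one on $[\frac12,\infty)$. Our random target is $f=\varphi_de^{-W}$, where
$$W_0=-BM+\chi(M/B)\,U,\qquad W(x)=\chi(|x|/\sqrt d)\,W_0(x).\tag{4}$$
Write $\mathbb P_\pm$ for the joint law of this target and of a run of the estimator on it.

The factor $\chi(M/B)$ acts as a gate. Posterior draws have $M\approx B$, so the gate is open there. At a point chosen away from the draws it is closed with high probability, and the evaluation reveals nothing about $U$. A point chosen near a draw has a very small displacement in every block, because the estimator does not know $O$.

**Lemma 9 (Regularity).** With probability $1-o(1)$, we have $f\in\mathcal F_{d,r}$, $\sup|U|\le\Lambda$ and $\sup|W|\le d^{4/5}$.

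Let $Z_U=\int\varphi_de^{-U}$ and $p_U=\varphi_de^{-U}/Z_U$.

**Lemma 10 (Planting).** With probability $1-o(1)$,
$$\big|\mathcal Z/(Z_Ue^{B^2/2})-1\big|\le2e^{-T}.$$
The joint law of $(O,(\mathcal U_k),M,(X_i))$ is within $o(1)$ of the following law. First generate $O$ and the $\mathcal U_k$. Then draw the $X_i$ independently from $p_U$. Finally set $M=M_0+B\sum_i\kappa(\cdot,X_i)$, where $M_0$ is an independent centred Gaussian field with covariance $\kappa$.

**Proposition 11 (Indistinguishability).** Let $L_\pm=B^2/2+n\log z_\pm$.

(a) $L_--L_+\ge3T-1$ and $\mathbb P_\pm(|\log\mathcal Z-L_\pm|\le1)=1-o(1)$.

(b) For every one-batch estimator of cost $N\le e^{\sqrt T}$, the laws of the transcript under $\mathbb P_+$ and $\mathbb P_-$ are within $o(1)$.

Theorem 3 follows by a two-point argument (Appendix C).

## 6 Discussion

Overlap explains when a given bridge estimate fails. Theorem 3 shows that, in the worst case, no proposal, warp or estimating equation repairs the failure within one batch. This remains true under strong regularity conditions on the posterior. A method with polynomial cost on the whole class must let some additional information about $f$ guide where it evaluates next, as annealing does.

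The result has limitations. The exponent $\alpha$ is tiny, so the theorem gives no numerical guidance at practical dimensions. The hard posteriors are random fields with no short description, and particular statistical models may be much easier. We do not determine the sharp dependence of the minimax cost on $H$. Most importantly, the proof needs the batch to be chosen without knowledge of $O$, which gradients at the draws may reveal. Whether such gradients, or a bounded number of batches, permit polynomial cost on $\mathcal F_{d,r}$ remains open.

## Appendix A. Proofs for Section 4

**Proof of Lemma 5.** Let $\mathcal C=\{q:|q|_\infty\le\ell(\frac12-\frac1{4b})\}$, whose volume is at least $\ell^b/2$. For $q\in\mathcal C$ and $w$ in the window, $\theta((w-q)/\ell)=1$. Expand $F(w)=\sum_\nu F_\nu(q)(w-q)^\nu$. Since $|q|_\infty\le R$, we have $\sum_\nu|F_\nu(q)|R^{|\nu|}\le\|F\|$. Set
$$(\mathcal LF)_\nu(q)=\frac{\ell^{b/2}}{a|\mathcal C|}F_\nu(q)R^{|\nu|}\mathbf 1_{\mathcal C}(q).$$
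Substitution in (2) returns $F$ on the window, and $|\mathcal LF|^2\le2\|F\|^2/a^2$. A shift of norm $s$ moves the law of white noise by at most $s/2$. ∎

**Proof of Lemma 6.** (a) The function $v$ is positive on $\mathbb R$, and the integral in its definition has modulus at most $\max(1,e^{-\operatorname{Re}u})$. If $|\operatorname{Im}u|<1$, then $|1+e^{-u}|\ge1+\frac12e^{-\operatorname{Re}u}$. If $\operatorname{Re}u>1$, then $|1+e^{-u}|\ge\frac12$. So $v$ is holomorphic with $|v|\le2$ on the union of these regions. Its flow for time $\delta$ is therefore holomorphic on the smaller region in the statement, and $|u-u_\delta|\le2\delta$.

(b) We have $v(u)\varphi_1(u)=(1+e^{-u})^{-1}\int_u^{u+1}\varphi_1$. Hence $(v\varphi_1)'/\varphi_1=-1+O(e^{-u})$ for $u\ge0$. Along the flow,
$$\frac d{ds}\log\big\{\varphi_1(u_s)\,\partial_uu_s\big\}=-\frac{(v\varphi_1)'}{\varphi_1}(u_s).$$
For $u\ge T/2$ this gives $\varphi_1(u)\,du=e^{-\delta}(1+O(e^{-T/3}))\,\varphi_1(u_\delta)\,du_\delta$.

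Put $u=T+\eta$. Then $-T\eta+\psi(u)=T^2-Tu_\delta$, and for $u\ge T/2$,
$$\varphi_1(u-T)e^{-\psi(u)}du=e^{Tu_\delta-T^2/2}\varphi_1(u)\,du=e^{-\delta}\big(1+O(e^{-T/3})\big)\varphi_1(u_\delta-T)\,du_\delta.$$
The region $u<T/2$ and its image under the flow contribute at most $e^{-T^2/8}$ to the respective expectations. ∎

### Two auxiliary lemmas

Put $|\xi|_*=\sum_\nu|\xi_\nu|(2b)^{-|\nu|}$. The weights sum to at most $2$. For complex $t$ with $|t|\le b/2$, (1) gives
$$\|K_t\|_{1/b^2}\le2,\qquad\|h_t^\xi\|_{1/b^2}\le2|\xi|_*.\tag{5}$$
Let $\epsilon=2Rb^2$. If $F$ has no terms of degree less than $k$, then
$$\|F\|\le\epsilon^k\|F\|_{1/b^2}.\tag{6}$$
If the $\xi_\nu$ are centred real or complex Gaussian variables with $\mathbb E|\xi_\nu|^2\le2$, Minkowski's inequality gives
$$(\mathbb E|\xi|_*^k)^{1/k}\le C\sqrt k,\qquad k\ge1.\tag{7}$$

On the window write $Y(w)=\zeta(e_w)$, where $\zeta$ is an isonormal process on a Hilbert space $\mathcal H$. This space is the direct sum of the coefficient spaces of the fields in $Y$ and the white noise space of $\Gamma$. Inner products and transposes are extended bilinearly to complex vectors.

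**Lemma A.1 (Any frequency can be embedded in $Y$).** For $|t|\le5\tau$ there are linear maps $J_t$ from $\ell^2$ to the complexification of $\mathcal H$, holomorphic in $t$ and real for real $t$, such that $\|J_t\|_{\rm op}\le C/T$ and
$$\langle e_w,J_t\xi\rangle=-T\,h_t^\xi(w)\quad\text{on the window.}$$

*Proof.* Let $l_0,\dots,l_r$ be the Lagrange polynomials for the nodes $\tau_0^2,\dots,\tau_r^2$. Then $|l_i(t^2)|\le C$, and $\sum_il_i(t^2)\tau_i^{2k}=t^{2k}$ for $k\le r$. Define
$$\xi^{(i)}_\nu=l_i(t^2)\,(t/\tau_i)^{|\nu|}\,\xi_\nu\,\mathbf 1\{|\nu|\le r\},\qquad F=h_t^\xi-\sum_{i=0}^rh_{\tau_i}^{\xi^{(i)}}.$$
We have $|\xi^{(i)}|\le C|\xi|$. The series $K_t-\sum_il_i(t^2)K_{\tau_i}$ has no terms of degree below $2r+2$, so $F$ has none of degree below $r+1$. By (5) and (6), $\|F\|\le C\epsilon^{r+1}|\xi|$.

Let $J_t\xi$ have component $-\xi^{(i)}/T$ in the coefficient space of $G_i'$, component $-T\mathcal LF$ in the space of $\Gamma$, and no other components. The required identity holds by construction. The norm bound follows from $T\epsilon^{r+1}/a\le CTb^{2-3r}\le1/T$. ∎

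**Lemma A.2 (Distant windows are independent).** Let $m\le\exp(T^5)$ and let $q_1,\dots,q_m$ be at mutual distance at least one. The joint law of the restrictions of $\mathcal U^\pm$ to the windows centred at the $q_i$ is within $\exp(-T^6)$ of the product of its marginals.

*Proof.* Put $D=T^6$. Expand each field $G_t$ or $G_i'$ around each centre as in (1), and discard the coefficients with $|\nu|>D$.

We first bound the effect of this truncation. By (7) and a union bound, all the coefficient sequences satisfy $|\xi|_*\le b$, except with probability $e^{-cb^2}$. On this event, (5) and (6) show that a field and its truncation differ in norm by at most $2b\epsilon^{D+1}\le e^{-2D}$. Both are within $1/4$ of their common real value at the centre. By Lemma 6(a), the Taylor coefficients of $\psi$ at that value are bounded by $2T\delta\,2^k$. So applying $\psi$ multiplies the bound on the difference by at most $16T\delta\le1$.

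Truncation therefore changes $\mathcal U^\pm$ on each window by a function of norm at most $CT^2e^{-2D}$ that is independent of $\Gamma'$. By Lemma 5, the joint law changes by at most $e^{-cb^2}+CmT^2e^{-2D}/a$. The same bound holds for the product of the marginals.

It remains to decouple the retained coefficients. At each centre they are independent standard normal variables. Consider a field of frequency $t\ge T^4$, with coefficients $\xi,\xi'$ at two centres $q,q'$, and put $s=t(q-q')$. Then
$$\sum_{\nu,\nu'}\operatorname{Cov}(\xi_\nu,\xi'_{\nu'})\frac{x^\nu y^{\nu'}}{\sqrt{\nu!\,\nu'!}}=\exp\big\{-\tfrac12|s|^2-s\cdot(x-y)+x\cdot y\big\}.$$
On the polydisc of radius $1/b$, the right side has modulus at most $e^{-T^8/4}$. By Cauchy's inequality, each retained cross-covariance is at most $D!\,b^{2D}e^{-T^8/4}\le e^{-T^8/5}$ in absolute value. There are at most $CTm(b+1)^D\le e^{T^7}$ retained coefficients in total. Pinsker's inequality for Gaussian vectors shows that their law is within $e^{-T^7}$ of the product law. The noises on different windows are exactly independent. Adding the errors proves the lemma. ∎

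### Proofs of the propositions

**Proof of Proposition 7.**

*Step 1: the Gaussian part of the weight.* Reweighting by $e^{-Y(0)-\Gamma'(0)}$ adds $TK_t$ to $G_t$. It adds to $Y+\Gamma'$ a deterministic function $m_0$ that is the same for both signs. Fix a measurable functional $F$ of functions on the window, with values in $[0,1]$.

For a real tuple $\mathbf t=(t_j)$, let $(Y,G_1,G_2,\dots)$ be centred and jointly Gaussian on the window, and independent of $\Gamma'$. Require that $Y$ has its original law, that the $G_j$ are independent fields of frequencies $t_j$, and that
$$\operatorname{Cov}\big(Y(w),G_j(w')\big)=-TK_{t_j}(w-w').\tag{8}$$
Define
$$\Psi_{\mathbf t}=\sum_j\psi(TK_{t_j}+G_j),\qquad\Phi(\mathbf t)=\mathbb E\big[F(Y+\Gamma'+\Psi_{\mathbf t})\,e^{-\Psi_{\mathbf t}(0)}\big].$$
For $\mathbf t=\mathcal S_\pm$ this is the joint law in the construction. Thus, with $z_0=\mathbb Ee^{-Y(0)-\Gamma'(0)}$,
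$$z_\pm\int F(\omega-m_0)\,\mu_\pm(d\omega)=z_0\,\Phi(\mathcal S_\pm).\tag{9}$$
Step 2 shows that the joint law exists for all $\mathbf t\in[-4\tau,4\tau]^T$. It is determined by its covariances. Hence $\Phi$ is invariant under permutations and sign changes of the $t_j$.

*Step 2: a holomorphic coupling.* Let $J=(J_{t_1},\dots,J_{t_T})$, acting on $T$ copies of $\ell^2$ with basis $(u_{j\nu})$. By Lemma A.1, $\|J\|_{\rm op}\le C/\sqrt T\le1/2$. With an independent isonormal process $\zeta'$, put
$$\xi_{j\nu}(\mathbf t)=\zeta(Ju_{j\nu})+\zeta'\big((I-J^{\top}J)^{1/2}u_{j\nu}\big),\qquad G_j(\mathbf t)=h_{t_j}^{\xi_j(\mathbf t)}.$$
The square root is defined by its power series. For real $\mathbf t$ the $\xi_{j\nu}$ are independent standard normal variables, and Lemma A.1 gives (8).

For complex $\mathbf t$ in the polydisc of radius $5\tau$, we have $\mathbb E|\xi_{j\nu}|^2\le2$. Expand $\xi_{j\nu}$ in powers of $\mathbf t$. Cauchy's inequality and (5) show that $G_j$ has a version that is holomorphic, for the norm $\|\cdot\|$, near the closed polydisc of radius $4\tau$.

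The function $\|G_j(\mathbf t)\|^T$ is subharmonic in each variable. The Poisson kernel at half the radius is at most $3$. Hence its supremum over the polydisc of radius $2\tau$ is at most $3^T$ times its average over the torus of radius $4\tau$. By (5) and (7), that supremum has expectation at most $(C\sqrt T)^T$. It follows that the event
$$E=\Big\{\max_j\ \sup_{|\mathbf t|_\infty\le2\tau}\|G_j(\mathbf t)\|\le T/8\Big\}$$
has probability at least $1-e^{-T}$.

On $E$ we have $\|TK_{t_j}+G_j-T\|\le T/4$, by (5) and (6). The function $\psi$ is bounded by $2T\delta$ on the disc of radius $T/2$ about $T$. So on $E$ the map $\mathbf t\mapsto\Psi_{\mathbf t}$ is holomorphic on the polydisc of radius $2\tau$, with
$$\|\Psi_{\mathbf t}\|\le4T^2\delta,\qquad|\mathcal L\Psi_{\mathbf t}|\le8/T.$$

*Step 3: only power sums matter.* Let $I'$ denote the Wiener integral for the white noise of $\Gamma'$, which is independent of $Y$, $E$ and $\Psi_{\mathbf t}$. Define
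$$\widetilde\Phi(\mathbf t)=\mathbb E\Big[\mathbf 1_E\,F(Y+\Gamma')\exp\big\{I'(\mathcal L\Psi_{\mathbf t})-\tfrac12\langle\mathcal L\Psi_{\mathbf t},\mathcal L\Psi_{\mathbf t}\rangle-\Psi_{\mathbf t}(0)\big\}\Big].$$
For a complex vector $k$ we have $\mathbb E|e^{I'(k)-\langle k,k\rangle/2}|=e^{|\operatorname{Im}k|^2/2}$. Hence $\widetilde\Phi$ is holomorphic and bounded by $C$ on the polydisc of radius $2\tau$. For real $\mathbf t$, Lemma 5 and the Cameron–Martin formula give $|\widetilde\Phi-\Phi|\le\mathbb P(E^c)\le e^{-T}$. Average $\widetilde\Phi$ over permutations and sign changes. Since $\Phi$ is invariant, the average keeps all these properties.

For $\mathbf t\in[0,\tau]^T$, expand $s\mapsto\widetilde\Phi(s\mathbf t)$ on $|s|<2$. Odd powers vanish. The coefficient of $s^{2k}$ has modulus at most $C4^{-k}$. It is a symmetric polynomial of degree $k$ in the $t_j^2$, hence a polynomial in their first $k$ power sums. By (3), the coefficients with $k<T$ agree for $\mathcal S_+$ and $\mathcal S_-\cup\{0\}$. Therefore
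$$|\Phi(\mathcal S_+)-\Phi(\mathcal S_-\cup\{0\})|\le Ce^{-T}.\tag{10}$$

*Step 4: the field of frequency zero.* For $\mathbf t=\mathcal S_-\cup\{0\}$, the last field is a standard normal constant $\eta$. By (8), $\eta$ is independent of the collection formed by $Y+T\eta$, $\Gamma'$ and the other fields. Put
$$A(s)=\mathbb E\big[F\big((Y+T\eta)+s+\Gamma'+\Psi_{\mathcal S_-}\big)\,e^{-\Psi_{\mathcal S_-}(0)}\big]\in[0,1].$$
Then $\Phi(\mathcal S_-)=\mathbb EA(-T\eta)$, while $\Phi(\mathcal S_-\cup\{0\})$ is the first expectation in Lemma 6(b). With (10) we obtain, uniformly in $F$,
$$|\Phi(\mathcal S_+)-e^{-\delta}\Phi(\mathcal S_-)|\le e^{-cT}.$$
For $F=1$, both values of $\Phi$ lie in $[\frac12,1]$, because $0\le\Psi_{\mathbf t}(0)\le2T^2\delta$. So (9) gives the claim about $z_\pm$. For general $F$ it then gives the claim about $\mu_\pm$. ∎

**Proof of Proposition 8.** Put $\varpi(x)=e^{-\mathcal U(\pi(x/\sqrt b))}/z$. At any point, $\mathcal U$ is a Gaussian variable of variance at most $CT^4$ plus a term in $[0,1]$. Hence $\mathbb E\varpi(x)=1$ and $\mathbb E\varpi(x)^4\le e^{CT^4}$.

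Take $m=\lfloor\exp(T^5)\rfloor$ standard normal *candidates*, independent of each other and of $\mathcal U$. They are well spread except with probability $e^{-cb}$. By Lemma A.2, the candidates and their windows are within $2e^{-T^6}$ of $m$ independent pairs in which the window is independent of the candidate.

(a) Apply this to two candidates $x,x'$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}(Z_{\mathcal U}/z)=\mathbb E[\varpi(x)\varpi(x')]-1\le Ce^{CT^4}e^{-T^6/2}.$$
Chebyshev's inequality gives the claim.

(b) Let $Q=\exp(T^5/2)$. Accept each candidate with probability $\min(1,\varpi/Q)$, and keep the first $N$ accepted. Given $\mathcal U$, accepted candidates are independent with density proportional to $\varphi_b\min(\varpi,Q)$. When $Z_{\mathcal U}\ge z/2$, this density is within $2Q^{-1}\int\varphi_b\varpi^2$ of the density in the statement. The expectation of this bound is at most $2e^{CT^4}/Q$.

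Now apply the same procedure to the independent pairs. Each is accepted with probability at least $1/(2Q)$, so at least $N$ are accepted except with probability $e^{-T}$. The accepted pairs are independent, and each has law within $e^{CT^4}/Q$ of $\varphi_b\otimes\mu$. Adding these errors over the $N$ draws, and using (a), proves the claim. ∎

## Appendix B. Proofs for Section 5

We use a standard bound. Suppose that a smooth centred Gaussian field $G$ on $\mathbb R^k$ satisfies $\operatorname{Var}(\partial_u^jG(z))\le CA^2t^{2j}$ for all $z$, unit vectors $u$ and $j\le r+1$, where $t\ge2$. Then, with probability at least $1-Ce^{-k}$,
$$\sup_{|z|\le3}\|\nabla^jG(z)\|\le CAt^j\sqrt{k\log t},\qquad0\le j\le r.\tag{11}$$
Indeed, $\partial_u^jG(z)/(At^j)$ has bounded variance, and its canonical metric is at most $Ct(|z-z'|+|u-u'|)$. Its covering numbers at scale $s$ are therefore at most $(Ct/s)^{2k}$. Dudley's bound and Gaussian concentration give (11); see Theorems 1.3.3 and 2.1.1 of Adler and Taylor (2007).

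**Proof of Lemma 9.** A field of frequency $t$ satisfies the hypothesis of (11) with $A=1$. The noise (2) satisfies it with $A=a$ and $t=b^3/R$. To see this, note that each directional derivative of the cutoff in (2) costs a factor of at most $Cb^{3/2}/\ell$. The sequence $((w/R)^\nu)_\nu$ has bounded $\ell^2$ norm for complex $|w|_\infty\le2\ell$, so each of its derivatives costs at most $C/\ell$. By a union bound, (11) holds for all the fields in the construction with probability $1-o(1)$.

Consider one block, $x\mapsto\mathcal U_k(\pi(x/\sqrt b))$, and its $j$th derivative. The contributions are bounded as follows.

- The terms linear in $G_t$ and $G_i'$ contribute at most $CT^2(\tau/\sqrt b)^j\sqrt{b\log b}$. For $j\ge2$ this is $O(T^{-3}\sqrt{\log T})$.
- The noises contribute at most $Ca(b^3/R)^rb\le Cb^{-3}$.
- The terms $\psi(G_t)$ contribute at most $CT^2\delta b^{2r}\le b^{-3}$, by Lemma 6(a) and the chain rule.

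So each block has derivatives of orders $0$ and $1$ bounded by $b$, and of orders $2,\dots,r$ bounded by $T^{-2}$. For a unit vector $u$ and $j\ge2$ we have $\sum_k|P_ku|^j\le1$. Hence
$$|U|,\ \|\nabla U\|\le nb\le\Lambda,\qquad\|\nabla^jU\|\le T^{-2}\quad(2\le j\le r).$$

Next, $\|\nabla^jM\|\le C(\lambda/\sqrt d)^j\sqrt{d\log d}$. Thus the derivatives of $BM$ of orders $2,\dots,r$ are at most $1/\Lambda$. Those of $\chi(M/B)$ of orders $1,\dots,r$ are at most $\Lambda^{-2}$. By the product rule,
$$|W_0|\le d^{4/5},\qquad\|\nabla W_0\|\le d^{1/3},\qquad\|\nabla^jW_0\|\le CT^{-2}\quad(2\le j\le r).$$
The $j$th derivative of $\chi(|x|/\sqrt d)$ is at most $Cd^{-j/2}$. So for $2\le j\le r$,
$$\|\nabla^jW\|\le CT^{-2}+Cd^{-1/6}\le1/T\le d^{-\alpha}.$$
Finally, $W$ is smooth and vanishes for $|x|\le\sqrt d/4$. ∎

**Proof of Lemma 10.** Condition on $O$ and the $\mathcal U_k$, with $\sup|U|\le\Lambda$. Then $Z_U\ge e^{-\Lambda}$ and $p_U\le e^{2\Lambda}\varphi_d$.

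The variable $\int p_Ue^{BM-B^2/2}$ has mean one. For a well spread pair $x,y$ we have $\kappa(x,y)\le e^{-\lambda^2/2}$. So its variance is
$$\iint(e^{B^2\kappa(x,y)}-1)\,p_U(x)p_U(y)\,dx\,dy\le2B^2e^{-\lambda^2/2}+Ce^{B^2+4\Lambda-cd}\le e^{-3T}.$$

On the set $\Omega=\{|x|\ge\sqrt d/2,\ M(x)\ge B/2\}$ we have $W=U-BM$. Both $e^{-W}$ and $e^{BM-U}$ are at most $1+e^{BM+\Lambda}$ everywhere, and at most $e^{BM+\Lambda}$ for $|x|\ge\sqrt d/2$. Therefore
$$\mathbb E\int_{\Omega^c}\varphi_d\,(e^{-W}+e^{BM-U})\le Ce^{\Lambda+B^2/2}\big(e^{-B^2/8}+e^{-cd}\big)\le e^{-2T}Z_Ue^{B^2/2}.$$
By Chebyshev's and Markov's inequalities, the stated estimate of $\mathcal Z$ and the bound $p(\Omega^c)\le2e^{-T}$ hold except with probability $2e^{-T}$.

On the event of Lemma 9 we also have $p\le\exp(2d^{4/5})\varphi_d$. So with probability $1-o(1)$ the draws lie in $\Omega$ and are well spread. On the intersection of these events, the Cameron–Martin formula shows that the density of the planted law with respect to the true law is
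$$\Big(\frac{\mathcal Z}{Z_Ue^{B^2/2}}\Big)^N\exp\Big\{-\frac{B^2}2\sum_{i\ne j}\kappa(X_i,X_j)\Big\}\ge1-o(1).$$
The intersection has true probability $1-o(1)$, so the two laws are within $o(1)$. ∎

**Proof of Proposition 11.** (a) The blocks $P_kx$ are independent under $\varphi_d$, so $Z_U=\prod_kZ_{\mathcal U_k}$. Since $n$ is polynomial in $T$, Proposition 8(a) and Lemma 10 give the second claim. Proposition 7 gives $L_--L_+\ge n\delta-ne^{-cT}\ge3T-1$.

(b) *An ideal experiment.* Let $\omega_{ik}(w)=\mathcal U_k(\pi(P_kX_i/\sqrt b)+w)$ on the window. Let $\mathcal D$ consist of $O$, $M$, the draws, the $\omega_{ik}$ and the estimator's seed.

Under $p_U$, the blocks of $OX$ are independent with the densities of Proposition 8, and the remaining coordinates are standard normal. By Lemma 10 and Proposition 8(b), the law of $\mathcal D$ is therefore within $o(1)$ of the following *ideal* law:

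- the $X_i$ are standard normal and the $\omega_{ik}$ have law $\mu_\pm$;
- these variables, $O$, $M_0$ and the seed are all independent;
- $M=M_0+B\sum_i\kappa(\cdot,X_i)$.

By Proposition 7, the two ideal laws are within $Nne^{-cT}=o(1)$. It suffices to find one function of $\mathcal D$, the same for both signs, that equals the transcript with probability $1-o(1)$.

*A simulated transcript.* In step 1 of Definition 2, supply $-BM(X_i)+\sum_k\omega_{ik}(0)$ as the value of $W(X_i)$. Let the estimator choose its batch. Call a chosen point $y$ *near* $X_i$ if $|y-X_i|<3\sqrt d/\lambda$, taking the first such $i$ if there are several.

If $y$ is near $X_i$ and $|P_k(y-X_i)|<\rho\sqrt b$ for all $k$, answer using (4) with $U(x)$ replaced by
$$\sum_k\omega_{ik}\big(P_k(x-X_i)/\sqrt b\big).$$
Otherwise, answer using (4) with $U$ replaced by zero.

The simulated transcript equals the true one whenever the following three conditions hold. Each is a condition on $\mathcal D$.

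1. The draws are well spread, $|P_kX_i|\le3\sqrt b/2$, and $M(X_i)\in[B/2,3B/2]$, for all $i$ and $k$.
2. Every chosen point $y$ near $X_i$ satisfies $|P_k(y-X_i)|<\rho\sqrt b$ for all $k$.
3. Every chosen point $y$ that is near no draw satisfies $M(y)<B/4$.

We check that they have probability $1-o(1)$ under either ideal law. Condition 1 follows from Gaussian tail bounds.

For condition 2, the draws and the supplied values are independent of $O$, and hence so is the batch. For a fixed $x\ne0$,
$$\mathbb P\big(|P_kx|\ge2\sqrt{b/d}\,|x|\big)\le Ce^{-cb}.$$
Since $6/\lambda=\rho$, a union bound over the $Nn$ pairs of a point and a block suffices.

For condition 3, condition on the draws, the values $M(X_i)$, the windows and the seed. These determine the batch. Suppose that the draws are well spread and that all $M(X_i)\in[B/2,3B/2]$. Then $M(y)$ is normal, with variance at most one and mean
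$$\sum_{i,j}\kappa(y,X_i)\,(\Sigma^{-1})_{ij}\,M(X_j),\qquad\Sigma_{ij}=\kappa(X_i,X_j).$$
The off-diagonal entries of $\Sigma$ are at most $e^{-\lambda^2/2}$, so $|\sum_j(\Sigma^{-1})_{ij}M(X_j)|\le2B$.

If $y$ is near no draw, then $\pi(y/\sqrt d)$ is at distance at least $3/\lambda$ from every $X_i/\sqrt d$. It is at distance at least $1/2$ from all but one of them. Hence
$$\sum_i\kappa(y,X_i)\le e^{-9/2}+Ne^{-\lambda^2/8}\le1/16.$$
The conditional mean is thus at most $B/8$. So condition 3 fails with conditional probability at most $Ne^{-B^2/128}=o(1)$. ∎

## Appendix C. Proofs for Section 3

**Proof of Theorem 3.** (a) By Proposition 11(a), the events $E_\pm=\{|\log\widehat{\mathcal Z}-L_\pm|<T+1\}$ are disjoint. By Proposition 11(b),
$$\mathbb P_+(E_+)+\mathbb P_-(E_-)\le1+o(1).$$
Choose a sign with $\mathbb P_\pm(E_\pm)\le\frac12+o(1)$. By Lemma 9 and Proposition 11(a), with probability at least $\frac12-o(1)$ the target belongs to $\mathcal F_{d,r}$ and the error is at least $T\ge d^\alpha$. Averaging over the target gives a fixed $f\in\mathcal F_{d,r}$ for which the error is this large with probability at least $0.4$.

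(b) Under $\mathbb P_\pm$, the interval meets $[L_\pm-1,L_\pm+1]$ with probability at least $0.95-o(1)$. By Proposition 11(b), under $\mathbb P_+$ it meets both of these sets with probability at least $0.9-o(1)$. Its length is then at least $3T-3\ge d^\alpha$. Average over the target as before. ∎

**Proof of Corollary 4.** Fit $g$ on $N/2$ draws. Apply the optimal bridge estimator to $N/2$ further posterior draws and $N/2$ draws from $g$. This is a one-batch estimator of cost $N$.

The concentration theorem of Micaletto (2026) applies to $N$ independent draws in total from any pair $(p,g)$ with overlap $H>0$. At error level one it gives
$$\mathbb P\big(|\log\widehat{\mathcal Z}-\log\mathcal Z|\ge1\big)\le2e^{-0.13NH}.$$
Apply it conditionally on $g$. For the target provided by Theorem 3(a),
$$0.4\le\mathbb P(H<40/N)+2e^{-5.2},$$
and the claim follows. ∎

## References

- Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proc. FOCS*.
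- Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
- Anari, N., Chewi, S. and Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. *Proc. COLT*.
- Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chib, S. and Jeliazkov, I. (2001). Marginal likelihood from the Metropolis–Hastings output. *J. Amer. Statist. Assoc.* 96.
- Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* 46. arXiv:0903.2634.
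- Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *Proc. STOC*. arXiv:1911.03043.
- Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: asymptotics and exact calculations. *J. R. Stat. Soc. B* 56.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Meng, X.-L. and Schilling, S. (2002). Warp bridge sampling. *J. Comput. Graph. Statist.* 11.
- Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6.
- Micaletto, G. (2026). Overlap, not moments: sample size and standard errors in bridge sampling. arXiv:2610.17403.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.
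- Rademacher, L. and Vempala, S. (2008). Dispersion of mass and the complexity of randomized geometric algorithms. *Adv. Math.* 219.
- Wang, L., Jones, D. E. and Meng, X.-L. (2022). Warp bridge sampling: the next generation. *J. Amer. Statist. Assoc.* 117.
- Woodworth, B. and Srebro, N. (2017). Lower bound for randomized first order convex optimization. arXiv preprint.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
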